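# Linear Self-Healing Gossip with Local Constraints: Three Vectors Suffice on Directed Graphs, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized smooth convex optimization with private constraint sets over directed graphs. The ASY-DAGP algorithm addresses this problem by gossiping two vectors per iteration, and we ask whether two can be enough. We consider methods that are linear apart from gradients and one projection per iteration, with the same fixed coefficients at every node. We call such a method self-healing if, from every initial state, all its variables converge and its outputs converge to a common minimizer.

For a balanced gossip matrix $L$, a self-healing two-vector method exists if and only if $L^2(I+cL^T)$ is symmetric for some real $c$. Memory and tuning are unrestricted. The condition fails for almost every balanced weighting of every strongly connected graph on at least four nodes, except directed cycles and two-way trees. Three vectors suffice on every strongly connected graph, with consensus error and optimality gap $O(1/K)$ in synchronous runs.

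Finally, let both gossip matrices of ASY-DAGP equal a nonsymmetric balanced matrix. For all positive parameters with forgetting factor below one, it then diverges exponentially on some feasibility problem in $\mathbb R^3$, without any delay.

## 1 Introduction

Suppose that $M$ agents, joined by one-way links, must solve

$$\min_{x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S^v, \tag{P}$$

where only agent $v$ can evaluate $\nabla f^v$ and project onto $S^v$. In a gossip method, each agent broadcasts a few vectors per iteration and forms weighted sums of the vectors it receives. A late or lost message disturbs the state, so a robust method should not depend on a particular initialization.

Shahriari-Mehr and Panahi (2024) propose ASY-DAGP for this setting, building on their synchronous method DAGP (2022). It uses a fixed step size, one projection and two broadcast vectors per iteration, and it is designed so that every fixed point is optimal. They state an $O(1/K)$ bound on the squared consensus error and an $O(1/\sqrt K)$ bound on the optimality gap. The hypotheses are a matrix condition called properness and a small delay response.

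We determine how far this design can be taken by changing its update rules, memory and parameters. The obstacle is the direction of the links, and it is present before any asynchrony is introduced.

**Theoretical contribution:** We characterize the balanced networks that admit a self-healing two-vector method (Theorem 1). Apart from an explicit list of graphs, almost no weighting does (Corollary 1). The reason is that local constraints force a certain matrix, which governs the growth of the multipliers, to be exactly symmetric. The same requirement gives divergent instances for ASY-DAGP and DAGP from their prescribed initializations (Theorem 3).

**Algorithmic contribution:** We construct a self-healing three-vector method for every strongly connected graph, balanced or not (Theorem 2), so the lower bound is tight. In synchronous runs, its squared consensus error is $O(1/K^2)$ and its optimality gap is $O(1/K)$.

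**Paper organization:** Section 2 gives the setup and the algorithm, and Section 3 states the results. Section 4 outlines the proofs, Section 5 gives examples, and Section 6 discusses earlier work. Complete proofs are in the supplementary material.

## 2 Methodology

### 2.1 Problem setup

We make the following assumptions. An *instance* is a problem (P), in any dimension $m$, that satisfies the first three.

1. Each $f^v$ is convex, with an $\ell$-Lipschitz gradient.
2. Each $S^v$ is closed and convex.
3. Some feasible $x^*$ satisfies $0\in\sum_v\big(\nabla f^v(x^*)+\partial I_{S^v}(x^*)\big)$, where $\partial I_S$ is the normal cone of $S$.
4. The graph is strongly connected, with $M\ge2$. The gossip matrices satisfy $W\mathbf 1=0$ and $\mathbf 1^TQ=0$. Their off-diagonal entry $(v,u)$ is negative if there is a link $u\to v$, and zero otherwise.

The network is *balanced* if $W=Q$, and we then write $L$ for this matrix. For example, the in- and out-Laplacians coincide when each node has equal in- and out-degree.

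An *array* is a matrix $x\in\mathbb R^{M\times m}$ whose row $x^v$ is held by node $v$. We write $F(x)=\sum_vf^v(x^v)$ and $F^*=\sum_vf^v(x^*)$. The map $\mathrm P$ projects row $v$ onto $S^v$. With $J=I-\mathbf 1\mathbf 1^T/M$, the consensus error is $\|Jx\|$.

### 2.2 Algorithms

When every message arrives on time, ASY-DAGP is

$$\begin{aligned}
x_{k+1}&=\mathrm P\big(x_k-Wx_k-\mu\nabla F(x_k)+\mu g_k\big),\\
g_{k+1}&=g_k+\tfrac\rho\mu(x_k-Wx_k-x_{k+1})+\alpha(h_k-g_k),\\
h_{k+1}&=\gamma h_k-Qp_k,\qquad p_{k+1}=p_k-\eta Qp_k-\eta(1-\gamma)g_k .
\end{aligned}\tag{1}$$

It starts from a random $x_0$, with the other arrays zero. DAGP replaces the last line by $h_{k+1}=h_k-Q(h_k-g_k)$.

For our method, scale $W$ and $Q$ so that their diagonal entries are at most $1/2$.

**Algorithm 1 (three vectors).** Start from arbitrary arrays $x_0,u_0,a_0,t_0,b_0,p_0,g_{-1}$. In iteration $k$, broadcast $(u_k,t_k,p_k)$ and compute

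$$\begin{aligned}
g_k&=Qp_k,\qquad y_k=g_k-g_{k-1},\\
u_{k+1}&=(1-\delta)u_k-Wu_k+x_k-y_k, & a_{k+1}&=a_k+\alpha Wu_k,\\
t_{k+1}&=(1-\delta)t_k-Wt_k+a_k, & b_{k+1}&=b_k+Wt_k,\\
p_{k+1}&=(1-\delta)p_k-Qp_k+b_k,
\end{aligned}$$

$$x_{k+1}=\mathrm P\big(x_k-\mu\nabla F(x_k)-\beta_1g_k-\beta_2y_k\big).\tag{2}$$

The array $g$ holds the multipliers, and $y$ is their rate of change. The rows of $g$ always sum to zero, while the feedback through $u$ drives $x-y$ to consensus. For a constant $x$, these two facts force $y=Jx$ in the steady state.

## 3 Lower bounds and convergence guarantees

**Definition 1 (Gossip method).** An *$r$-vector method* stores finitely many arrays. One iteration is a fixed finite sequence of the following operations:

- linear combinations of arrays with fixed real coefficients;
- evaluations of $\nabla F$;
- exactly one application of $\mathrm P$, whose result is the output;
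- at most $r$ multiplications of an array by $W$ or $Q$.

The sequence and its coefficients may depend arbitrarily on $W$, $Q$ and $\ell$, but not on the instance.

**Definition 2 (Self-healing).** A method is *self-healing* if, for every instance and every initial state, its stored arrays converge and all rows of its output converge to the same minimizer of (P).

Both definitions concern synchronous runs. Our lower bounds therefore apply to any asynchronous model that permits such runs.

**Theorem 1 (Two vectors).** A balanced network admits a self-healing two-vector method if and only if

$$L^2(I+cL^T)\ \text{ is symmetric for some } c\in\mathbb R.\tag{3}$$

Necessity holds even if the method only has to solve instances with a common linear objective and polyhedral sets.

The balanced gossip matrices of a graph form an open cone in a linear space. "Almost every" refers to Lebesgue measure on that space. A two-way tree is a tree with both directions of every edge present.

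**Corollary 1 (Classification).** If $M\le3$, or the graph is a directed cycle or a two-way tree, then every balanced $L$ satisfies (3). On every other strongly connected graph, almost every balanced $L$ violates (3).

**Theorem 2 (Three vectors).** For every pair $(W,Q)$, scaled as above, there are $\delta,\alpha,\beta_1,\beta_2>0$ such that Algorithm 1 is self-healing for all $0<\mu\le1/(2\ell)$. Moreover, $\bar x_K=\frac1K\sum_{k=1}^Kx_k$ satisfies $\bar x_K^v\in S^v$ and

$$\|J\bar x_K\|=O(1/K),\qquad |F(\bar x_K)-F^*|=O(1/K).$$

The implied constants depend on the network, the parameters, the instance and the initial state.

The next result makes no self-healing assumption.

**Theorem 3 (Divergence of ASY-DAGP and DAGP).** Let $\mu,\rho,\alpha,\eta>0$ and $\gamma<1$. Put $c=\eta/\alpha+\eta/(1-\gamma)$ for ASY-DAGP, and $c=1/\alpha$ for DAGP. Suppose that

$$Q(I+cQ)^{-1}W\ \text{ is not symmetric}.\tag{4}$$

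Then there is an instance with $f^v=0$ and planes $S^v\subset\mathbb R^3$ on which the synchronous run, from almost every $x_0$, satisfies

$$\limsup_{k\to\infty}\|x_k\|^{1/k}>1,\qquad \sup_K\|J\bar x_K\|=\infty .$$

On a balanced network with $L\ne L^T$, condition (4) holds for every such choice of parameters.

**Remark 1.** A synchronous run has delay response zero. Under (4), the conclusion of Theorem 1 of Shahriari-Mehr and Panahi (2024) therefore fails. That theorem can be valid only if its properness hypothesis excludes all these networks and parameters.

**Remark 2.** A self-healing method recovers from any finite period of delays and losses, because what follows is a synchronous run from some state. We make no claim for Algorithm 1 under faults that continue forever.

**Remark 3.** The proof of Theorem 1 uses convergence of the internal variables from every initial state. It does not cover methods with drifting states or a required initialization. Nor does it cover node-dependent or time-varying coefficients, or several projections per iteration.

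## 4 Proof outline

### 4.1 Constraints force symmetry

Suppose that each node's output is held at a number $w_v$. If these numbers disagree, the multipliers grow linearly, at a rate $Gw$ for some matrix $G$ determined by the method.

Now give the nodes nearly parallel planes in $\mathbb R^3$, with normals $(1,\varepsilon U_{v1},\varepsilon U_{v2})$. A common displacement $\chi\in\mathbb R^2$ along the planes creates the disagreement $-\varepsilon U\chi$ across them. This disagreement changes the multipliers, which in turn move $\chi$. To leading order,

$$\ddot\chi=-\varepsilon^2\,\omega\,U^TGU\chi$$

for a scalar $\omega\ne0$. If $G$ is not symmetric, some choice of $U$ makes this oscillator unstable. Its growth rate has order $\varepsilon$, while damping enters only at order $\varepsilon^2$, so smaller step sizes do not remove the instability. Lemma 1 proves this for the discrete iteration.

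### 4.2 Counting the products

On a balanced network, the method is described by characteristic polynomials in two variables, one for time and one for $L$. Two products make these polynomials quadratic in the second variable. Convergence from every initial state makes them vanish to a prescribed order at the origin.

Together, these facts give $q(L)=p_0L^2G^{-1}$ on $\mathbf 1^\perp$, where $q$ is a quadratic with $q(0)\ne0$. Symmetry of $G$ then yields (3).

### 4.3 Establishing the upper bounds

A third product lets Algorithm 1 make $G$ a multiple of $J$ on every network. The method is then a primal–dual iteration perturbed by a stable linear filter. We bound this perturbation in $\ell_2$ over the whole run (Lemma 3). The same lemma gives a two-vector method whenever (3) holds.

## 5 Examples

**Four nodes.** Take the cycle $1\to2\to3\to1$ and a two-way link between nodes $1$ and $4$. Its unweighted Laplacian satisfies

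$$L=\begin{pmatrix}2&0&-1&-1\\-1&1&0&0\\0&-1&1&0\\-1&0&0&1\end{pmatrix},\qquad
L^2=\begin{pmatrix}5&1&-3&-3\\-3&1&1&1\\1&-2&1&0\\-3&0&1&2\end{pmatrix}.$$

Entries $(1,4)$ and $(4,1)$ of $L^2(I+cL^T)$ are $-3-8c$ and $-3-9c$, so (3) requires $c=0$. But $L^2$ is not symmetric. This network therefore needs exactly three vectors.

**Directed cycles.** Let $L=I-T$, where $T$ is the cyclic shift and $M\ge3$. Then $L^2(I-L^T)=T+T^T-2I$, so a self-healing two-vector method exists. ASY-DAGP nevertheless diverges here, by Theorem 3.

## 6 Related works

**Synchronous optimization algorithms:** The closest earlier work is by Gharesifard and Cortés (2014). They show that the standard continuous-time saddle-point dynamics can fail on balanced digraphs. For smooth unconstrained problems, they restore convergence by tuning one gain, still with two Laplacian products. Theorem 1 shows that, in discrete time and with local constraints, no repair within two products exists unless (3) holds.

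Khatana and Salapaka (2023) obtain an $O(1/K)$ rate for constrained problems on digraphs by running an inner consensus loop in each iteration. Algorithm 1 uses a single broadcast per iteration. Its analysis combines the primal–dual iteration of Condat (2013) and Vũ (2013) with low-gain integral control (Davison, 1976). Bounding the errors over a whole run follows the aggregate analysis of Shahriari-Mehr and Panahi (2022).

**Asynchronous and self-healing algorithms:** The term self-healing comes from Ridgley, Freeman and Lynch (2021), who treat smooth, strongly convex, unconstrained problems. They allow internal states to drift, whereas Definition 2 does not. The cutting-plane method of Bürger, Notarstefano and Allgöwer (2014) handles private constraints asynchronously on digraphs. It exchanges collections of cuts and lies outside Definition 1.

**Impossibility results:** Lower bounds for linear schemes with one resolvent evaluation per operator originate with Ryu (2020) and Malitsky and Tam (2023), who bound total memory. We borrow their device of building a new instance around a stationary solution. Instability under a nonsymmetric stiffness matrix is classical in mechanics, where it is called flutter (Merkin, 1997).

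## 7 Conclusion

For self-healing linear gossip methods with one projection per iteration, three vectors suffice on every strongly connected graph, and two do not. On balanced networks, condition (3) decides exactly when two are enough. We leave open the corresponding classification for unbalanced pairs $(W,Q)$, and the best dependence of the constants in Theorem 2 on the network.

## References

- M. Bürger, G. Notarstefano and F. Allgöwer (2014). A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans. Automatic Control*.
- L. Condat (2013). A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*
- E. J. Davison (1976). Multivariable tuning regulators. *IEEE Trans. Automatic Control*.
- B. Gharesifard and J. Cortés (2014). Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans. Automatic Control*.
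- T. Kato (1995). *Perturbation Theory for Linear Operators*. Springer.
- V. Khatana and M. V. Salapaka (2023). DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs. *IEEE Trans. Automatic Control*.
- Y. Malitsky and M. K. Tam (2023). Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Programming*.
- D. R. Merkin (1997). *Introduction to the Theory of Stability*. Springer.
- I. L. D. Ridgley, R. A. Freeman and K. M. Lynch (2021). Self-healing first-order distributed optimization. *IEEE CDC*.
- E. K. Ryu (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Programming*.
- F. Shahriari-Mehr and A. Panahi (2022). Double averaging and gradient projection: convergence guarantees for decentralized constrained optimization. arXiv:2210.03232.
- F. Shahriari-Mehr and A. Panahi (2024). Asynchronous decentralized optimization with constraints: achievable speeds of convergence for directed graphs. arXiv:2401.03136.
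- B. C. Vũ (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*

# Supplementary Material

## A Mathematical notation and preliminaries

Arrays carry the Frobenius inner product, and linear maps act on them column by column. The vector $e_v$ is the $v$th standard basis vector.

By the Perron–Frobenius theorem, zero is a simple eigenvalue of $W$ and of $Q$, and their other eigenvalues have positive real part. There are positive vectors $\pi,\pi'$, each with sum one, such that $\pi^TW=0$ and $Q\pi'=0$.

**Balanced networks.** Both $L$ and $L^T$ preserve $\mathbf 1^\perp$ and are invertible there. Let $Y$ be the inverse of $L$ on $\mathbf 1^\perp$. The matrix $(Y^2+cY)^T$ is congruent to $L^2(I+cL^T)$ and also to $(I+cL^T)L^2$ on that space. Hence

$$Y^2+cY\text{ symmetric}\iff L^2(I+cL^T)\text{ symmetric}\iff(I+cL^T)L^2\text{ symmetric}.\tag{5}$$

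We also need the following fact:

$$\text{if the conditions in (5) hold with }c\ge0,\text{ then }L=L^T.\tag{6}$$

To see this, split $Y=Y_s+Y_a$ into symmetric and skew parts. Since $L+L^T$ is the Laplacian of a connected undirected graph, $Y_s$ is positive definite. The skew part of $Y^2+cY$ is $Y_sY_a+Y_aY_s+cY_a$. Its inner product with $Y_a$ is positive unless $Y_a=0$.

**The transfer matrix.** Stack the stored arrays into a state $\Psi$. When $F=0$, an iteration has the form

$$z=C\Psi,\qquad x=\mathrm P(z),\qquad\Psi^+=B\Psi+Nx.$$

A linear objective only adds constants to $z$ and $\Psi^+$. These constants vanish in any column in which the gradient vanishes. Put $A=B+NC$ and

$$Z(s)=I-C\big((1+s)I-B\big)^{-1}N,\qquad\text{so that}\quad Z(s)^{-1}=I+C\big((1+s)I-A\big)^{-1}N.$$

For a sequence $(w_k)_{k\ge0}$, write $\hat w(s)=\sum_k(1+s)^{-k}w_k$. If $F=0$ and $\Psi_0=0$, the inputs and outputs of the projection satisfy

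$$\hat x-\hat z=Z\hat x.\tag{7}$$

**Convergent powers.** If $T^k\to\Pi$, then the eigenvalue $1$ of $T$, if present, is semisimple, and $s((1+s)I-T)^{-1}\to\Pi$ as $s\to0$. For every $b$, the recursion $\Psi^+=T\Psi+b$ then has a solution

$$\Psi_k=\Psi_0+k\Pi b,\tag{8}$$

obtained by solving $(I-T)\Psi_0=(I-\Pi)b$.

## B The symmetry requirement

**Lemma 1 (Nonsymmetric drift is unstable).** Suppose that $sZ(s)\to G$ and $sZ(s)^{-1}\to\omega\mathbf 1\mathbf 1^T$ as $s\to0$, with $\omega\ne0$. If $G\ne G^T$, there are $M$ planes in $\mathbb R^3$, meeting in exactly one point, for which the run with $F=0$ and $\Psi_0=0$ has $\limsup_k\|x_k\|^{1/k}>1$.

*Proof.* **Step one: choosing the planes.** Multiplying the two limits in both orders gives $G\mathbf 1=0$ and $\mathbf 1^TG=0$. The skew part of $G$, as a bilinear form, is therefore nonzero on some two-dimensional subspace of $\mathbf 1^\perp$. Choose a basis $U=(U_1,U_2)$ of this subspace that diagonalizes the symmetric part of the form. Then

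$$\Gamma:=\omega U^TGU=\begin{pmatrix}a&b\\-b&d\end{pmatrix},\qquad b\ne0.$$

We rescale $U_1$ and $U_2$ as follows:

- If $a<0$ or $d<0$, make the trace negative.
- If $a,d>0$, make $a=d$, so that the eigenvalues are not real.
- Otherwise $ad=0$. Increase $|b|$ without changing $a$ or $d$ until the eigenvalues are not real.

In every case $\Gamma$ has an eigenvalue outside $[0,\infty)$. Write it as $-\nu_0^2$ with $\operatorname{Re}\nu_0>0$. Choose $\theta\in\mathbb R^2$ such that $(\nu^2I+\Gamma)^{-1}\theta$ has a pole at $\nu_0$, and set

$$S^v=\Big\{\xi\in\mathbb R^3:\ \xi_0+\varepsilon\sum_{j=1}^2U_{vj}(\xi_j-\theta_j)=0\Big\},\qquad\varepsilon>0.$$

Since $\mathbf 1,U_1,U_2$ are independent, the only common point is $(0,\theta)$.

**Step two: transforming the run.** The iteration is affine, so $\hat x$ is rational. Let $X^0,X^1,X^2$ be the columns of $\frac s{1+s}\hat x(s)$, and let $D_j=\operatorname{diag}(U_j)$. Each output lies in its plane, and each row of $x-z$ is normal to that plane. By (7),

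$$X^0=-\varepsilon\Big(\sum_{i=1}^2D_iX^i-U\theta\Big),\qquad ZX^j=\varepsilon D_jZX^0\quad(j=1,2).$$

Eliminating $X^0$ gives

$$X^j+(\varepsilon Z^{-1})D_j(\varepsilon Z)\Big(\sum_{i=1}^2D_iX^i-U\theta\Big)=0,\qquad j=1,2.\tag{9}$$

**Step three: locating a pole.** Take a closed disc around $\nu_0$ in the open right half-plane that contains no other zero of $\det(\nu^2I+\Gamma)$. Put $s=\varepsilon\nu$. As $\varepsilon\to0$, the coefficients of (9) converge uniformly on the boundary circle to those of

$$X^j+\frac\omega{\nu^2}\mathbf 1U_j^TG\Big(\sum_iD_iX^i-U\theta\Big)=0.$$

On that circle, this square system has the unique solution $X^j=\chi_j\mathbf 1$, where

$$\chi=\theta-\nu^2(\nu^2I+\Gamma)^{-1}\theta.$$

Hence $X^j(\varepsilon\nu)\to\chi_j(\nu)\mathbf 1$ uniformly on the circle. If both functions $X^j(\varepsilon\nu)$ were holomorphic in the disc along a sequence $\varepsilon\to0$, then $\chi$ would extend holomorphically to the disc. But $\chi$ has a pole at $\nu_0$.

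For small $\varepsilon$, the transform $\hat x$ therefore has a pole $s$ with $\operatorname{Re}s>0$. Thus $\limsup_k\|x_k\|^{1/k}\ge|1+s|>1$. ∎

**Proof of Theorem 3.** Transform (1) with $F=0$ and zero initial state. The last line of (1), or its replacement in DAGP, gives $\hat g-\hat h=s\varphi(s,Q)\hat g$. For ASY-DAGP and DAGP respectively,

$$\varphi(s,\lambda)=\frac{s+1-\gamma+\eta\lambda}{(s+1-\gamma)(s+\eta\lambda)}\qquad\text{and}\qquad\varphi(s,\lambda)=\frac1{s+\lambda}.$$

The second line of (1) becomes $s(I+\alpha\varphi(s,Q))\mu\hat g=-\rho(sI+W)\hat x$. The output of iteration $k$ is $x_{k+1}$, whose transform is $(1+s)\hat x$. The output minus the projection's input has transform $(sI+W)\hat x-\mu\hat g$. Therefore

$$(1+s)Z(s)=H(s,Q)(sI+W),\qquad H(s,\lambda)=1+\frac{\rho}{s(1+\alpha\varphi(s,\lambda))}.$$

For both methods $H(s,0)=1+\rho/(s+\alpha)$. Locally uniformly in $\operatorname{Re}\lambda>0$, we have $sH(s,\lambda)\to c'\lambda/(1+c\lambda)$, with $c'=\rho\eta/\alpha$ for ASY-DAGP and $c'=\rho/\alpha$ for DAGP. It follows that

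$$sH(s,Q)\to c'Q(I+cQ)^{-1},\qquad H(s,Q)^{-1}\to\frac{\alpha}{\alpha+\rho}\pi'\mathbf 1^T.$$

Since $s(sI+W)^{-1}\to\mathbf 1\pi^T$, Lemma 1 applies with

$$G=c'Q(I+cQ)^{-1}W,\qquad\omega=\frac{\alpha\,\pi^T\pi'}{\alpha+\rho}>0.$$

This proves exponential growth for $x_0=0$. The run depends affinely on $x_0$, also when the buffers start at zero as in ASY-DAGP. The points $x_0$ with $\limsup\|x_k\|^{1/k}\le1$ thus form an affine set that misses the origin, and so has measure zero.

The planes meet in one point, so $J$ is injective on their product. If $J\bar x_K$ were bounded, then $\bar x_K$ would be bounded, giving $x_K=O(K)$. This contradicts exponential growth.

In the balanced case, the inverse of $L(I+cL)^{-1}L$ on $\mathbf 1^\perp$ is $Y^2+cY$. As $c>0$, the last assertion follows from (6). ∎

## C The lower bound

Assume that the network is balanced. Replacing each product by multiplication with a scalar $\lambda$ gives polynomial matrices $A(\lambda),B(\lambda),C(\lambda),N(\lambda)$ and a scalar function $Z(s,\lambda)$. Substituting $L$ for $\lambda$ recovers the matrices of Section A. The value $\lambda=0$ describes runs in which all nodes have the same data and state.

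**Lemma 2 (Consequences of self-healing).** For a self-healing method, the powers of $A$ and $B$ converge, and the two limits in Lemma 1 exist with $\omega\ne0$. Moreover, $G$ is symmetric and is invertible on $\mathbf 1^\perp$.

*Proof.* All problems used here are linear programs with a minimizer, so they satisfy Assumption 3.

**Step one: the limits.** Take $m=1$ and $F=0$. The sets $S^v=\{0\}$ show that $B^k$ has a limit $\Pi_B$. The sets $S^v=\mathbb R$ show that $A^k$ has a limit $\Pi_A$, and that $C\Pi_A$ maps into the span of $\mathbf 1$. Hence

$$sZ\to G=-C\Pi_BN,\qquad sZ^{-1}\to C\Pi_AN.$$

The second limit also preserves $\mathbf 1^\perp$, because $Z$ is a rational function of $L$. It therefore equals $\omega\mathbf 1\mathbf 1^T$. Here $M\omega=C(0)\Pi_0N(0)$, where $\Pi_0=\lim A(0)^k$.

**Step two: $\omega\ne0$.** Give all nodes the objective $f^v(\xi)=\xi$ on $\mathbb R$, the same set and the same state. For some constants $b_0,c_0$, the iteration is

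$$z=C(0)\Psi+c_0,\qquad\Psi^+=A(0)\Psi+N(0)(x-z)+b_0 .$$

With the set $\{0\}$, the state converges to a fixed point, at which $\Pi_0\big(N(0)(x-z)+b_0\big)=0$.

If $\omega=0$, this gives $C(0)\Pi_0b_0=0$. By (8), the recursion $\Psi^+=A(0)\Psi+b_0$ then has a solution along which $z$ is constant. That solution is a run for the set $[z-1,z+1]$, and its output $z$ is not optimal. This is a contradiction.

**Step three: a fixed point with independent normals.** In $\mathbb R^M$, take $f^v(\xi)=\mathbf 1^T\xi$ and $S^v=\{\xi:\xi_v\ge0\}$. A run converges to a fixed point with outputs $x^v=0$ and projection inputs $z^v=-c_ve_v$, where $c_v\ge0$.

If some $c_v$ were zero, the state would remain fixed after relaxing that constraint to $\xi_v\ge-1$. Its output would no longer be optimal. So every $c_v$ is positive.

**Step four: invertibility.** Suppose that $Gw=0$ for a nonzero $w\perp\mathbf 1$. By (8), the recursion $\Psi^+=B\Psi+Nw$ has a solution along which $C\Psi$ is a constant vector $z'$. Append this solution to the fixed point of step three as an extra column, with zero gradient in that column. Put

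$$x^v=(0,w_v),\qquad n^v=(-c_ve_v,\ z'_v-w_v).$$

The vectors $n^v$ are independent, so the hyperplanes through $x^v$ with normals $n^v$ have a common point. Intersect each hyperplane with one cube containing that point and all the $x^v$, and use the resulting sets as constraints.

The projection of $x^v+n^v$ onto its set is $x^v$, so the combined sequence is a run on this instance. Its outputs never agree, a contradiction. Thus $G$ is invertible on $\mathbf 1^\perp$.

Finally, $G$ is symmetric by Lemma 1. ∎

**Proof of necessity in Theorem 1.** Define

$$p(s,\lambda)=\det\big((1+s)I-A(\lambda)\big),\qquad d(s,\lambda)=\det\big((1+s)I-B(\lambda)\big).$$

Taking Schur complements in both orders gives

$$p=\det\begin{pmatrix}(1+s)I-B(\lambda)&-N(\lambda)\\-C(\lambda)&1\end{pmatrix}=d\cdot Z(s,\lambda).\tag{10}$$

**Step one: both polynomials have degree at most two in $\lambda$.** The operands $o\in\mathbb R^2$ of the two products satisfy $o=R_3(\Psi,x)+\lambda R_2o$, with $R_2$ strictly lower triangular. Also $(\Psi^+,z)=R_0(\Psi,x)+\lambda R_1o$. Here $R_0,\dots,R_3$ are constant matrices. Since $\det(I-\lambda R_2)=1$, equation (10) gives

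$$p=\det\begin{pmatrix}\operatorname{diag}((1+s)I,\,1)-R_0&-\lambda R_1\\-R_3&I-\lambda R_2\end{pmatrix}.$$

Only two columns depend on $\lambda$, and they are affine in it. Deleting the row of $z$ and the column of $x$ gives the same conclusion for $d$.

**Step two: the order of vanishing.** Let $n\ge0$ be the order of the zero of $d(s,0)$ at $s=0$. Let $q(\lambda)$ be the coefficient of $s^n$ in $d$. Then $\deg q\le2$ and $q(0)\ne0$.

By Lemma 2, $Z(s,0)=s/(M\omega)+O(s^2)$. So, by (10), the eigenvalue $1$ of $A(0)$ has algebraic multiplicity $n+1$. It is semisimple because $A(0)^k$ converges.

After a constant change of basis, $n+1$ columns of $(1+s)I-A(\lambda)$ therefore vanish at $(s,\lambda)=(0,0)$. Hence every monomial of $p$ has total degree at least $n+1$. Since its degree in $\lambda$ is at most two,

$$s\,p(s,\lambda)=s^n\big(p_0\lambda^2+O(s)\big)$$

for some real $p_0$, possibly zero.

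**Step three: comparing coefficients.** Substitute $L$, restricted to $\mathbf 1^\perp$, into (10). This is valid without diagonalizing $L$, because all blocks are polynomials in $L$ and commute. Since $sZ(s,L)$ tends to the invertible matrix $G$,

$$d(s,L)=s\,p(s,L)\,\big(sZ(s,L)\big)^{-1}=s^n\big(p_0L^2G^{-1}+O(s)\big).$$

Thus $q(L)=p_0L^2G^{-1}$. Writing $q(\lambda)=q_0+q_1\lambda+q_2\lambda^2$, we obtain

$$q_0Y^2+q_1Y+q_2I=p_0G^{-1}.$$

The right side is symmetric and $q_0\ne0$. By (5), condition (3) holds with $c=q_1/q_0$. ∎

## D Convergence analysis

**Lemma 3 (Closing the loop).** Let $\mathcal A$ be a linear map on a finite-dimensional space, with spectral radius below one. Let $\mathcal B$ map $\mathbf 1^\perp$ into that space, and let $\mathcal C$ map the space into $\mathbf 1^\perp$. Suppose that $G=\mathcal C(I-\mathcal A)^{-1}\mathcal B$ is symmetric positive definite on $\mathbf 1^\perp$.

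There are $\beta_1,\beta_2>0$, depending only on these maps, with the following property. Let $0<\mu\le1/(2\ell)$, and suppose that for all $k\ge0$ the update (2) holds together with

$$\sigma_{k+1}=\mathcal A\sigma_k+\mathcal BJx_k,\qquad y_k=\mathcal C\sigma_k=g_k-g_{k-1},\qquad\mathbf 1^Tg_k=0.$$

Then $\sigma_k\to0$, $g_k$ converges, and the rows of $x_k$ converge to a common minimizer. The rates of Theorem 2 also hold.

*Proof.* **Step one: an exact multiplier.** Put

$$w_k=Jx_k,\qquad\Delta_k=x_{k+1}-x_k,\qquad r_k=-\mathcal C(I-\mathcal A)^{-1}\sigma_{k+1}.$$

Then $r_k-r_{k-1}=y_k-Gw_k$. Hence $\Lambda_k=g_k-r_k$ satisfies

$$\Lambda_{k+1}=\Lambda_k+Gw_{k+1},\qquad\mathbf 1^T\Lambda_k=0.\tag{11}$$

Call a pair of arrays $(x^*,\Lambda^*)$ *optimal* if

$$Jx^*=0,\qquad\mathbf 1^T\Lambda^*=0,\qquad x^*=\mathrm P\big(x^*-\mu\nabla F(x^*)-\beta_1\Lambda^*\big).$$

Assumption 3 provides such a pair, and the common row of any such $x^*$ solves (P). The convex function $\Phi(x)=\mu(F(x)-F^*)+\beta_1\langle\Lambda^*,x\rangle$ is nonnegative on $\prod_vS^v$.

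**Step two: one iteration.** Convexity, smoothness and the projection inequality give

$$\mu(F(x_{k+1})-F^*)+\langle\beta_1g_k+\beta_2y_k,w_{k+1}\rangle+\tfrac12\|x_{k+1}-x^*\|^2-\tfrac12\|x_k-x^*\|^2+\tfrac14\|\Delta_k\|^2\le0.$$

Define

$$V_k=\tfrac12\|x_k-x^*\|^2+\tfrac{\beta_1}2\langle\Lambda_k-\Lambda^*,G^{-1}(\Lambda_k-\Lambda^*)\rangle.$$

Using $g_k=\Lambda_k+r_k$ and (11), the inequality becomes

$$V_{k+1}-V_k+\Phi(x_{k+1})+\tfrac14\|\Delta_k\|^2+\beta_2\langle Gw_{k+1},w_{k+1}\rangle\le\langle\beta_1\zeta_k+\beta_2\zeta'_k,w_{k+1}\rangle,\tag{12}$$

where

$$\zeta_k=\tfrac12Gw_{k+1}-r_k,\qquad \zeta_k'=GJ\Delta_k-(r_k-r_{k-1}).$$

**Step three: summing over the run.** Let $X_K^2=\sum_{k<K}\|w_{k+1}\|^2$ and $D_K^2=\sum_{k<K}\|\Delta_k\|^2$. The recursion for $\sigma_k$ is stable and is driven by $w_k$. Its increments satisfy the same recursion, driven by the increments of $w_k$. Young's convolution inequality gives

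$$\Big(\sum_{k<K}\|\zeta_k\|^2\Big)^{1/2}\le C_1X_K+C_2,\qquad\Big(\sum_{k<K}\|\zeta'_k\|^2\Big)^{1/2}\le C_1D_K+C_2.$$

Here $C_1>0$ depends only on $(\mathcal A,\mathcal B,\mathcal C)$, and $C_2$ depends also on $\sigma_0$ and $x_0$.

Let $\tau$ be the least eigenvalue of $G$, and choose

$$\beta_2=\frac{\tau}{8C_1^2},\qquad\beta_1=\frac{\beta_2\tau}{4C_1}.$$

Sum (12) and use $\beta_2C_1X_KD_K\le D_K^2/8+2\beta_2^2C_1^2X_K^2$. This gives

$$V_K+\sum_{k=1}^K\Phi(x_k)+\tfrac18D_K^2+\tfrac12\beta_2\tau X_K^2\le V_0+(\beta_1+\beta_2)C_2X_K.$$

So $X_K$ is bounded, and then so is every term on the left.

**Step four: convergence and rates.** We have $w_k\to0$ and $\Delta_k\to0$. Consequently $\sigma_k$, $r_k$ and $y_k$ tend to zero. The sequence $(x_k,\Lambda_k)$ is bounded, and by (2) each of its cluster points is an optimal pair.

The right side of (12) is absolutely summable, so $V_k$ converges for every optimal pair. Taking that pair to be a cluster point shows that $(x_k,\Lambda_k)$ converges. Hence $g_k$ converges too.

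By (11), $J\bar x_K=G^{-1}(\Lambda_K-\Lambda_0)/K=O(1/K)$. By Jensen's inequality, $0\le\Phi(\bar x_K)=O(1/K)$. The objective bound now follows from $\langle\Lambda^*,\bar x_K\rangle=\langle\Lambda^*,J\bar x_K\rangle$. ∎

In both applications below, the hypotheses hold from $k=1$. Shifting the index changes $\bar x_K$, and hence $F(\bar x_K)$, by $O(1/K)$.

**Proof of Theorem 2.** Let $0<\delta<1/2$, and put $A_W=(1-\delta)I-W$ and $A_Q=(1-\delta)I-Q$. These matrices are nonnegative and have spectral radius $1-\delta$. For $k\ge1$, set

$$\sigma_k=(\tilde u_k,\tilde a_k,\tilde t_k,y_k,y_{k+1}),\qquad(\tilde u,\tilde a,\tilde t)=(Wu,Wa,Wt).$$

Its columns lie in $(\pi^\perp)^3\times(\mathbf 1^\perp)^2$. Algorithm 1 gives

$$\begin{aligned}
\tilde u_{k+1}&=A_W\tilde u_k+W(Jx_k-y_k),&\tilde a_{k+1}&=\tilde a_k+\alpha W\tilde u_k,\\
\tilde t_{k+1}&=A_W\tilde t_k+\tilde a_k,&y_{k+2}&=A_Qy_{k+1}+Q\tilde t_k.
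\end{aligned}$$

These equations define $\mathcal A=\mathcal A_0+\alpha\mathcal A_1$, $\mathcal B$ and $\mathcal C$.

**Step one: stability.** We use the following perturbation result (Kato, 1995, Chapter II, §2.3). If $1$ is a semisimple eigenvalue of $\mathcal A_0$ with eigenprojection $\Pi$, the eigenvalues of $\mathcal A_0+\alpha\mathcal A_1$ that tend to $1$ are $1+\alpha\nu+o(\alpha)$. Here $\nu$ ranges over the eigenvalues of $\Pi\mathcal A_1$ on the range of $\Pi$.

Our $\mathcal A_0$ is block triangular. Its block for $\tilde a$ is the identity, and its other diagonal blocks are stable. So $1$ is semisimple, and $\Pi$ preserves the coordinate $\tilde a$. Write $\widehat W=W(W+\delta I)^{-1}$ and $\widehat Q=Q(Q+\delta I)^{-1}$. The fixed vectors of $\mathcal A_0$ are given by

$$\tilde t=(W+\delta I)^{-1}\tilde a,\qquad y=\widehat Q\tilde t,\qquad\tilde u=-\widehat Wy.$$

Thus $\Pi\mathcal A_1$ acts on $\tilde a$ as $-W\widehat W\widehat Q(W+\delta I)^{-1}$. This is similar to $-\widehat W^2\widehat Q$ on $\pi^\perp$.

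As $\delta\to0$, we have $\widehat W\to I-\mathbf 1\pi^T$ and $\widehat Q\to I-\pi'\mathbf 1^T$. On $\pi^\perp$, the map $\widehat W^2\widehat Q$ therefore tends to

$$\xi\mapsto\xi-(\mathbf 1^T\xi)\big(\pi'-(\pi^T\pi')\mathbf 1\big).$$

Each eigenvalue of this limit is $1$ or $M\pi^T\pi'>0$. Fix $\delta$ so small that the eigenvalues of $\widehat W^2\widehat Q$ on $\pi^\perp$ have positive real part. Then $\mathcal A$ has spectral radius below one for all small $\alpha>0$.

**Step two: the steady state.** For a constant input $x$, a fixed point has $W\tilde u=0$ and $\tilde u\in\pi^\perp$, so $\tilde u=0$. Then $W(Jx-y)=0$ and $\mathbf 1^Ty=0$, which give $y=Jx$. Lemma 3 applies with $G=I$ on $\mathbf 1^\perp$.

**Step three: the remaining arrays.** We have $Wa_k\to0$, and $\pi^Ta_k$ is constant. So $a_k$ converges. The arrays $u_k$ and $t_k$ obey stable recursions with convergent inputs, so they converge as well.

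The increment $p_{k+1}-p_k$ obeys a stable recursion with input $Wt_k\to0$, so it tends to zero. Now

$$b_k=(p_{k+1}-p_k)+\delta p_k+g_k,$$

and $\pi^Tb_k$ is constant. Hence $\pi^Tp_k$ converges. Since $Qp_k=g_k$ also converges and $\pi^T\pi'>0$, the array $p_k$ converges, and so does $b_k$. ∎

**Proof of sufficiency in Theorem 1.** Scale $L$ so that its diagonal entries are at most $1/2$, and rescale $c$ so that (3) still holds. Every nonzero eigenvalue of $L$ then satisfies $|1-\lambda|<1$. Use (2) together with

$$g_k=Lb_k,\qquad y_k=g_k-g_{k-1},\qquad b_{k+1}=b_k+Lt_k,$$

$$t_{k+1}=2(1-\delta)t_k-(1-\delta)^2t_{k-1}-2Lt_k+(2-c\delta^2)Lt_{k-1}-y_k+x_k.$$

The arrays $t_{k-1}$, $Lt_{k-1}$ and $g_{k-1}$ are kept in memory, so the only products are $Lt_k$ and $Lb_k$.

For $k\ge1$ we have $y_k=L^2t_{k-1}$. At an eigenvalue $\lambda$ of $L$, the recursion for $t$ has characteristic polynomial

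$$(z-1+\lambda)^2+2\delta(z-1)+\delta^2(1+c\lambda).$$

For $\lambda=0$ both roots equal $1-\delta$. For $\lambda\ne0$ they tend to $1-\lambda$ as $\delta\to0$. The recursion is therefore stable for small $\delta>0$.

With $\sigma_k=(Jt_k,Jt_{k-1})$, the steady-state gain is

$$G=\big(I+\delta^2(Y^2+cY)\big)^{-1}.$$

It is symmetric by (5), and positive definite for small $\delta$. So Lemma 3 applies. The array $t_k$ converges by stability. The array $b_k$ converges because $Lb_k$ converges and $\mathbf 1^Tb_k$ is constant. ∎

## E Proof of Corollary 1

**The exceptional graphs.** If $M\le3$, then $\dim\mathbf 1^\perp\le2$. By the Cayley–Hamilton theorem, $Y^2+cY$ is a multiple of the identity for some $c$. On a two-way tree, balance across each edge forces $L=L^T$. On a directed cycle, balance forces equal weights, and Section 5 applies after scaling.

**A necessary polynomial identity.** Put $D=LL^T-L^TL$ and

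$$E(L)=(L-L^T)D+D(L-L^T).$$

We claim that (3) implies $E(L)=0$. For $c=0$ this follows from (6). For $c\ne0$, subtracting the last two matrices in (5) shows that $L^2L^T-L^TL^2=LD+DL$ is symmetric. This says exactly that $E(L)=0$.

It now suffices to show that, on each remaining graph, the polynomial $E$ is not identically zero on the span of the balanced matrices. This span contains $I-T$ for the permutation matrix $T$ of any directed cycle, where $T$ fixes the nodes outside the cycle.

Since the graph is not a two-way tree, it has a directed cycle of length at least three. Choose a shortest such cycle $\mathcal O$, with matrix $T$, and put $L_1=I-T$. Let $L_2$ be the corresponding matrix of a second cycle, chosen below. Both $L_1$ and $L_2$ are normal. The coefficient of $a^2b$ in $E(aL_1+bL_2)$ is therefore $RD_0+D_0R$, where

$$R=T^T-T,\qquad D_0=L_1L_2^T+L_2L_1^T-L_1^TL_2-L_2^TL_1.$$

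We show that this coefficient is nonzero.

**Case one: $\mathcal O$ misses a node.** Take a link $u\to v$ leaving $\mathcal O$. Follow a shortest path from $v$ back to $\mathcal O$, and continue along $\mathcal O$ to $u$. This is the second cycle. Let $v'$ be the successor of $v$ on it.

Since $L_1e_v=L_1^Te_v=0$, we have $Re_v=0$ and $D_0e_v=-L_1\xi$, where

$$\xi=\begin{cases}e_u,&v'\notin\mathcal O,\\ e_u+T^Te_{v'},&v'\in\mathcal O.\end{cases}$$

If the coefficient vanished, then $RL_1\xi=0$. Diagonalizing $T$ shows that this is equivalent to $T^2\xi=\xi$.

The map $T^2$ fixes no node of $\mathcal O$, so it would have to exchange two nodes forming the support of $\xi$. This forces $|\mathcal O|=4$ and $e_{v'}=T^3e_u$. But then $u\to v\to v'\to u$ is a cycle of length three, contradicting the choice of $\mathcal O$.

**Case two: $\mathcal O$ contains every node.** The graph is not a directed cycle, so it has another link. That link closes a shorter cycle, which must have length two. Label the nodes $0,1,\dots,M-1$ along $\mathcal O$ so that this second cycle joins $0$ and $1$. Then $L_2=\xi\xi^T$ with $\xi=e_0-e_1$, and

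$$RD_0+D_0R=R^2L_2-L_2R^2.$$

This vanishes only if $\xi$ is an eigenvector of $R^2=T^2+T^{-2}-2I$. For $M\ge4$, entry $2$ of $R^2\xi$ is positive, while $\xi_2=0$. So the coefficient is nonzero.

In both cases $E$ is a nonzero polynomial, and its zero set has measure zero. ∎
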